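# Worst-case error of variational Bayesian learning in Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract** The variational free energy exceeds the Bayesian free energy by the Kullback information from the variational posterior to the exact one. We study how large the expected difference can be for discrete bipartite Bayesian networks with fixed symmetric Dirichlet priors, when the model contains the true distribution. Suppose that there are $T\ge3$ joint hidden states, at least $3T$ observation nodes, and $M$ observation parameters per joint state. Over true distributions whose probabilities are at least a sufficiently small positive constant, the worst-case coefficient of $\log n$ is $(3T-5)M/8$, up to a term controlled by $T$ and the alphabet size alone. Without the positivity restriction, our upper bound increases by $M/4$. For a true distribution that does not vary with the sample size $n$, the coefficient is at most $(T-1)M/4$, up to a similar term. For networks with many hidden nodes, bounded alphabets and far more than $T^2$ observation nodes, the worst coefficient per parameter tends to $3/8$ in the uniform sense and to $1/4$ in the pointwise sense, whatever the hyperparameters.

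**Keywords** Bipartite Bayesian networks · Variational free energy · Approximation error · Lower bound

## 1 Introduction

Bayesian networks with hidden nodes are non-identifiable, and their marginal likelihood is difficult both to compute and to analyze. For a fixed true distribution, its asymptotic form is governed by the singularities of the model (Watanabe 2001; Rusakov and Geiger 2005). In practice it is often replaced by the variational Bayesian bound (Attias 1999; Beal and Ghahramani 2006). It is therefore important to know how much this replacement can lose.

For bipartite networks, Watanabe et al. (2009) proved an upper bound $\nu\log n+C$ on the variational free energy minus the empirical entropy. Under the uniform prior on the hidden nodes, $\nu$ equals the coefficient $\mu$ in an upper bound for the Bayesian free energy (Yamazaki and Watanabe 2003). They took this agreement as support for the approximation, and noted that a more accurate comparison would require lower bounds and an analysis of identifiability.

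Later work has treated several related questions. In regular models the difference of the free energies stays bounded (Han and Yang 2019; Zhang and Yang 2024). For mixtures with a compact component space and an identifiable mixing measure, Wang and Yang (2024) sharpened the analysis begun by Watanabe and Watanabe (2006) to matching bounds on the variational free energy, and observed that its coefficient differs from the Bayesian one. Pham et al. (2026) derived limit laws for the corresponding estimators. These results concern a fixed true distribution. Zhong et al. (2025) obtained error bounds valid for all samples, which are sharp up to constant factors for latent Dirichlet allocation and a mixed membership blockmodel. To our knowledge, the worst-case constant has not been determined for Bayesian networks with hidden nodes.

In this paper, we bound the expected difference of the two free energies from both sides, assuming that the model contains the true distribution. Let $d$ be the number of parameters. We first let $n\to\infty$, and then consider networks with many hidden nodes and sufficiently many observation nodes with bounded alphabets. In this regime:

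- The largest error at a fixed true distribution is about $(d/4)\log n$.
- The largest error at sample size $n$ is about $(3d/8)\log n$, which is three quarters of the entire BIC penalty.

No fixed choice of the hyperparameters changes either constant. In particular, asymptotics at a fixed true distribution cannot reveal the worst case.

Section 2 defines the networks, and Sects. 3 and 4 describe the two learning methods. Section 5 states the results, which are proved in Sect. 6. Section 7 compares them with the earlier bound, and Sect. 8 concludes.

## 2 Bayesian networks

The network has $K$ independent hidden nodes $z=(z_1,\dots,z_K)$, where $z_k$ has $T_k\ge2$ states. It has $N$ observation nodes $x=(x_1,\dots,x_N)\in\mathcal X$, where $x_j$ has $Y_j\ge2$ states. Every hidden node is a parent of every observation node. We call a joint hidden state $z$ a *cell*.

Put $a_{ki}=P(z_k=i)$ and $b_{jl}(z)=P(x_j=l\mid z)$. The parameter $\omega=(a,b)$ ranges over a product $\Omega$ of closed simplices, and

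$$
p_\omega(x,z)=w_z\prod_{j=1}^N b_{jx_j}(z),\qquad p_\omega(x)=\sum_z p_\omega(x,z),\tag{1}
$$

where $w_z=\prod_k a_{kz_k}$. We also write $y_{jl}(z)=w_zb_{jl}(z)$ and

$$
T=\prod_kT_k,\qquad D=\sum_k(T_k-1),\qquad M=\sum_j(Y_j-1),\qquad Y=\max_jY_j .
$$

The number of parameters is $d=TM+D$. For functions on cells, $\langle f,g\rangle=\sum_zw_zf(z)g(z)$, and $\|\cdot\|$ is the corresponding norm. Thus $P(x_j=l,\,x_{j'}=l')=\langle b_{jl},b_{j'l'}\rangle$ when $j\ne j'$.

## 3 Bayesian learning

Under the prior $\varphi$, the probability vectors $a_k$ and $b_j(z)$ are independent. They have symmetric Dirichlet distributions with hyperparameters $\phi_0>0$ and $\xi_0>0$, respectively, which do not depend on $n$.

For a sample $X^n=(X_1,\dots,X_n)$, the Bayesian free energy is

$$
F=-\log\int\prod_{i=1}^np_\omega(X_i)\,\varphi(d\omega).
$$

We denote by $\Pi$ the joint posterior of $\omega$ and the hidden assignment $Z^n=(Z_1,\dots,Z_n)$. When the sample is drawn from $p^*$, the empirical entropy is $S=-\sum_i\log p^*(X_i)$.

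## 4 Variational Bayesian learning for Bayesian networks

Variational Bayesian learning approximates $\Pi$ by a product $Q(Z^n)r(\omega)$. The variational free energy is $\overline F=F+G$, where

$$
G=G(X^n)=\min_{Q,r}\mathrm{KL}(Q\times r\,\|\,\Pi)
$$

is the approximation error.

Let $n_{jl}(z)$ be the number of observations that have $x_j=l$ and are assigned to $z$. Let $s=s(Z^n)$ collect these counts and the counts of the states of each hidden node. The complete-data likelihood is then a monomial $\omega^s$. Define $\Lambda(s)=\log\int\omega^s\varphi(d\omega)$ for real $s\ge0$.

We use two standard facts (Beal 2003). For fixed $r$, the optimal $Q$ makes $Z_1,\dots,Z_n$ independent. Optimizing $r$ for fixed $Q$ gives

$$
\overline F=\min_Q\{-H(Q)-\Lambda(E_Qs)\},\tag{2}
$$

where $H$ denotes entropy.

## 5 Main results

The *label* of an assignment $Z^n$ is the array $\big(\lfloor\sqrt{n_{jl}(z)}\rfloor\big)_{j,l,z}$. A *box* is the set of assignments with a given label. Our first result expresses the error through the exact posterior alone.

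**Theorem 1** *There is a constant $C$, depending only on the network and the hyperparameters, such that for every $n$ and every sample,*

$$
\Big|\,G(X^n)+\log\max_{B}\Pi(B)\Big|\le C,
$$

*where the maximum is over boxes.*

For the remaining results we assume the following conditions.

**(A1)** The observations are drawn independently from $p^*=p_{\omega^*}$ for some $\omega^*\in\Omega$.

**(A2)** $T\ge3$ and $N\ge3T$.

Let $G_n(\omega^*)=E[G(X^n)]$ and $t_+=\max(t,0)$, and put

$$
\Omega_c=\{\omega:\min_xp_\omega(x)\ge c\},\qquad c_0=\frac1{T|\mathcal X|}.
$$

The network and the hyperparameters are fixed as $n\to\infty$.

**Theorem 2 (Main result)** *Assume (A1) and (A2). The following statements hold for all $\phi_0,\xi_0>0$.*

*(i) There are $\omega_n^*\in\Omega_{c_0}$, independent of the hyperparameters, such that*

$$
G_n(\omega^*_n)\ge\Big\{\frac{3T-5}{8}M-\frac94(T-1)^2\Big(\frac12-\xi_0\Big)_+\Big\}\log n-O(\log\log n).
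$$

*(ii) For each fixed $c\in(0,c_0]$,*

$$
\sup_{\omega^*\in\Omega_c}G_n(\omega^*)\le\Big\{\frac{3T-5}{8}M+T^2Y\Big\}\log n+O(\log\log n).
$$

*(iii) Without the positivity restriction,*

$$
\sup_{\omega^*\in\Omega}G_n(\omega^*)\le\Big\{\frac{3T-3}{8}M+T^2Y\Big\}\log n+O(\log\log n).
$$

Parts (i) and (ii) identify the coefficient of $M$ exactly, since the remaining terms in braces do not grow with $N$. If $T\ge4$, the next theorem gives a strictly smaller coefficient of $M$ for every fixed true distribution.

**Theorem 3** *Assume (A1) and (A2). The following statements hold for all $\phi_0,\xi_0>0$.*

*(i) There is an interior point $\omega^*$ of $\Omega$, independent of $n$ and of the hyperparameters, such that*

$$
G_n(\omega^*)\ge\Big\{\frac{T-1-D}{4}M-2T^2Y\Big(\frac12-\xi_0\Big)_+\Big\}\log n-O(\log\log n).
$$

*(ii) For every fixed $\omega^*\in\Omega$, including boundary points,*

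$$
G_n(\omega^*)\le\Big\{\frac{T-1}{4}M+T^3Y\Big\}\log n+O(\log\log n).
$$

Define the pointwise and the uniform coefficient by

$$
\gamma_{\rm pt}=\sup_{\omega^*\in\Omega}\limsup_{n\to\infty}\frac{G_n(\omega^*)}{\log n},\qquad
\gamma_{\rm unif}=\limsup_{n\to\infty}\sup_{\omega^*\in\Omega}\frac{G_n(\omega^*)}{\log n}.
$$

**Corollary 1** *Consider networks with $K\to\infty$, $N/T^2\to\infty$ and $Y$ bounded, each with arbitrary hyperparameters. Then*

$$
\gamma_{\rm pt}/d\to\tfrac14,\qquad\gamma_{\rm unif}/d\to\tfrac38 .
$$

The construction also bounds the two free energies separately.

**Corollary 2** *Assume (A1), (A2) and $\xi_0=1/2$. For the true parameters of Theorem 2(i),*

$$
E[\overline F-S]\ge\frac d2\log n-O(\log\log n),
$$

$$
E[F-S]\le\Big\{\frac{T+5}{8}M+\frac D2\Big\}\log n+O(\log\log n).
$$

For large $T$, variational Bayes here pays the full BIC penalty, while Bayes pays at most about a quarter of it.

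The exponent $3/8$ has an informal explanation. Nearly identical cells can be moved apart by about $n^{-1/4}$ without a detectable change in the distribution. A box resolves a conditional probability of size $\delta$ to within $\sqrt{\delta/n}$. The number of boxes per parameter is therefore about $\min(\delta,n^{-1/4})/\sqrt{\delta/n}$. This is $n^{1/4}$ when $\delta$ is of order one, and it peaks at $n^{3/8}$ when $\delta=n^{-1/4}$.

## 6 Proofs of the theorems

Constants $C$ may depend on the network and the hyperparameters. They may also depend on $c$ in Theorem 2(ii) and on $\omega^*$ in Theorem 3. We write $f\lesssim g$ for $f\le Cg$, and $f\preceq g$ for $f\le Cg(\log n)^C$. From Sect. 6.2 onward, $n$ is sufficiently large.

### 6.1 Proof of Theorem 1

Let $B$ be a nonempty box and let $Q=\Pi(\cdot\mid B)$. On $B$ we have $Q(Z^n)=e^{\Lambda(s)+F}/\Pi(B)$. Hence (2) gives

$$
G\le-\log\Pi(B)+E_Q\Lambda(s)-\Lambda(E_Qs).
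$$

Up to a constant, $\Lambda$ is a sum of concave terms and of terms $\log\Gamma(s_\alpha+\zeta)$, where $s_\alpha$ is a coordinate of $s$ and $\zeta\in\{\phi_0,\xi_0\}$. The concave terms contribute at most zero to $E_Q\Lambda(s)-\Lambda(E_Qs)$.

Each $s_\alpha$ is a sum of boundedly many counts $n_{jl}(z)$. On $B$ it therefore lies in an interval $[m,m+C(1+\sqrt m)]$ with $m\ge0$. On that interval the second derivative of $\log\Gamma(\cdot+\zeta)$ is at most $C/(1+m)$. Each such term thus contributes at most a constant, and $G\le-\log\Pi(B)+C$.

For the converse we may take $Q$ to be a product over the observations. Let $Q'$ and $\Pi'$ be the laws of the label under $Q$ and $\Pi$. By the data processing inequality,

$$
\mathrm{KL}(Q\times r\|\Pi)\ge\mathrm{KL}(Q'\|\Pi')\ge-\log\max_B\Pi(B)-H(Q').
$$

Under $Q$, each count $W=n_{jl}(z)$ is a sum of independent Bernoulli variables. If its mean $m$ is positive, then $E(\sqrt W-\sqrt m)^2\le\operatorname{Var}(W)/m\le1$. Every coordinate of the label is therefore an integer variable with variance at most 4. Such variables have bounded entropy, so $H(Q')\le C$. □

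Bounding a mean-field error by a covering number is an idea used by Chatterjee and Dembo (2016), and the role of the complete-data model in variational asymptotics appears in Watanabe (2012). The square-root scale gives the two-sided estimate above uniformly up to the boundary.

### 6.2 Reduction to counts and volumes

Let $h(p,q)^2=\sum(\sqrt p-\sqrt q)^2$. Recall that $h^2\le\mathrm{KL}$, that $\sum|p-q|\le2h$, and that marginalization does not increase $h$. Put

$$
\varepsilon=\sqrt{C_0\log n/n},\qquad\tau=n^{-1/2},
$$

where $C_0$ is chosen below.

An assignment defines a *table*: $w_z$ is the frequency of $z$, $y_{jl}(z)=n_{jl}(z)/n$, and $b_{jl}(z)=y_{jl}(z)/w_z$. For an empty cell we take $b_j(z)$ uniform. A table defines a distribution by (1), although its weights need not factorize. We call the table *admissible* if its distribution of $x$ is within $2\varepsilon$ of $p^*$ in the distance $h$. Let $\mathcal N$ be the maximum over samples of the number of labels of admissible tables. Define also

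$$
U(\omega)=\Big\{\omega'\in\Omega:\big|\sqrt{y'_{jl}(z)}-\sqrt{y_{jl}(z)}\big|\le3\varepsilon\ \text{ for all }j,l,z\Big\},
$$

$$
v=\sup\{\varphi(U(\omega)):h(p_\omega,p^*)\le2\varepsilon\}.
$$

**Lemma 1** *For sufficiently large $C_0$, the following hold uniformly in $\omega^*$.*

*(a) $G_n(\omega^*)\le\log\mathcal N+C$.*

*(b) $E[\overline F-S]\ge-\log v-C$.*

*(c) If $\mathrm{KL}(p^*\|p_\omega)\lesssim1/n$ on a set $V$, then $E[F-S]\le-\log\varphi(V)+C$.*

*Proof* Part (c) is the usual bound obtained by restricting the integral to $V$ and applying Jensen's inequality.

Consider the parameters $(1-1/n)\omega^*+\omega'/n$, where $\omega'$ ranges over a fixed closed ball in the interior of $\Omega$. They have prior mass at least $n^{-C}$, belong to $U(\omega^*)$, and satisfy $p_\omega\ge(1-1/n)^{K+N}p^*$. Hence, for every sample,

$$
\prod_ip^*(X_i)\le n^{C}e^{-F},\qquad v\ge n^{-C},\tag{3}
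$$

with $C$ independent of $C_0$.

Let $\hat p_{XZ}$ and $\hat p_X$ be the empirical distributions of the complete and the observed data. Let $\mathcal E$ be the event $\mathrm{KL}(\hat p_{XZ}\|p_\omega)\le\varepsilon^2$. For $n$ independent draws from a law $p$ on $m$ points, the method of types gives

$$
P\{\mathrm{KL}(\hat p\|p)>t\}\le(n+1)^me^{-nt}
$$

(Cover and Thomas 2006, Sect. 11.2). Apply this given $\omega$, integrate over the prior, and use (3). We obtain $E[\Pi(\mathcal E^c)]\le n^{C-C_0}$.

Put $L=1+T\sum_jY_j$, so that there are at most $n^{L-1}$ boxes. Call a sample *good* if $\Pi(\mathcal E^c)\le n^{-L}$ and $h(\hat p_X,p^*)\le\varepsilon$. For large $C_0$, a sample is good with probability at least $1-2/n$.

The table of an assignment maximizes the complete-data likelihood over all $(w,b)$. On $\mathcal E$, its joint distribution is therefore within $\varepsilon$ of $\hat p_{XZ}$. For a good sample the table is then admissible, so $\max_B\Pi(B)\ge1/(2\mathcal N)$. For every sample, Theorem 1 gives $G\le C\log n$. These two facts and Theorem 1 prove (a).

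For (b), take a good sample and a most probable box $B$. Then $\Pi(B)\le2\Pi(B\cap\mathcal E)$. Fix a pair $(\omega,Z^n)\in B\cap\mathcal E$. We have $h(p_\omega,p^*)\le2\varepsilon$, and the parameter of any other pair in $B\cap\mathcal E$ lies in $U(\omega)$, because $2\varepsilon+\tau\le3\varepsilon$. No likelihood exceeds $\prod_i\hat p_X(X_i)$, so

$$
\Pi(B)\le2v\exp\{F-S+n\mathrm{KL}(\hat p_X\|p^*)\}.
$$

Theorem 1 now gives $\overline F-S\ge-\log v-n\mathrm{KL}(\hat p_X\|p^*)-C$. For the other samples we use $\overline F-S\ge F-S\ge-n\mathrm{KL}(\hat p_X\|p^*)$. Finally, $E[n\mathrm{KL}(\hat p_X\|p^*)]\le|\mathcal X|$ by comparison with the $\chi^2$ divergence, and $0\le-\log v\le C\log n$ by (3). Taking expectations proves (b). □

We will apply (b) when all the weights $w_z$ of $\omega$ exceed a positive constant. On $U(\omega)$, each $a_{ki}$ and each $\sqrt{b_{jl}(z)}$ then varies by $O(\varepsilon)$. In each simplex, integrate over all coordinates except the largest, substituting $b=t^2$. This gives

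$$
\varphi(U(\omega))\lesssim\varepsilon^d\prod_{j,l,z}\big(b_{jl}(z)+\varepsilon^2\big)^{\xi_0-1/2}.\tag{4}
$$

### 6.3 Proof of Theorem 2(i)

**The true distribution.** Put $\delta=n^{-1/4}\log n$, so that $\varepsilon/\delta^2\to0$. Number the cells $0,\dots,T-1$ and let every $a_k^*$ be uniform. Divide the observation nodes into three groups of at least $T$ nodes. In group $g$, choose distinct nodes $j(g,0),\dots,j(g,T-1)$. For $l<Y_j$, set

$$
b^*_{jl}(t)=\begin{cases}1/Y_j,&t=0,\\ 2\delta,&t\ge1,\ l=1,\ j=j(g,t)\text{ for some }g,\\ \delta,&\text{otherwise.}\end{cases}
$$

The state $Y_j$ receives the remaining probability. Cell 0 ensures that $p^*\ge c_0$. We call the $3(T-1)$ pairs $(j(g,t),1)$ with $t\ge1$ *markers*.

We must show that the variational posterior cannot escape to a cheaper representation of this distribution.

**Lemma 2** *Uniformly over $\omega$ with $h(p_\omega,p^*)\le2\varepsilon$, every cell has $w_z\ge T^{-4}-o(1)$. In one cell, $b_{jl}=1/Y_j+o(1)$ for all $j,l$. In each of the other cells, for $l<Y_j$, we have $b_{jl}\lesssim\delta$ if $(j,l)$ is a marker and $b_{jl}=\delta(1+o(1))$ otherwise.*

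*Proof* For $j$ in group $g$ and $l<Y_j$, define functions on cells by

$$
e_{g0}=\frac{b_{j(g,0),1}-\delta}{1/Y_{j(g,0)}-\delta},\qquad
u_{jl}=\frac{b_{jl}-\delta-(1/Y_j-\delta)e_{g0}}{\delta},\tag{5}
$$

and put $e_{gt}=u_{j(g,t),1}$ for $t\ge1$. At the true parameter, $e_{gt}$ is the indicator of cell $t$, and $u_{jl}=0$ unless $(j,l)$ is a marker.

Each of these functions is the conditional mean, given $z$, of a statistic of group $g$. The statistic is $O(1)$ for $e_{g0}$ and $O(1/\delta)$ for $u_{jl}$. By conditional independence, the $w$-mean of a product of such functions from different groups is an expectation under $p_\omega$. It therefore differs from its true value by $O(\varepsilon/\delta^k)$, where $k$ is the number of factors of the second kind.

Let $E_g$ be the $T\times T$ matrix with entries $(E_g)_{tz}=\sqrt{Tw_z}\,e_{gt}(z)$. For $g\ne g'$ we have $E_gE_{g'}^\top=I+o(1)$. Hence the three matrices are invertible, and

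$$
E_1E_1^\top=(E_1E_2^\top)(E_3E_2^\top)^{-1}(E_3E_1^\top)=I+o(1).
$$

This use of three groups is familiar from moment methods (Anandkumar et al. 2012). By symmetry, each $E_g$ is orthogonal up to $o(1)$. Consequently,

$$
\|f\|\lesssim\max_t|\langle f,e_{gt}\rangle|\quad\text{for all }f\text{ and }g.
$$

Apply this to functions built from at most two groups, testing against a group that is not used. Since $\varepsilon/\delta=o(\delta)$, we obtain

$$
\|e_{g0}-e_{g'0}\|=o(\delta),\qquad\|e_{20}(1-e_{30})\|=o(\delta),\tag{6}
$$

$$
\|e_{2t}e_{30}\|=o(1)\quad(t\ge1),\qquad\Big\|1-\sum_te_{2t}\Big\|=o(1).\tag{7}
$$

In the same way, $\|u_{jl}\|$ is $O(1)$ for markers and $o(1)$ otherwise.

Let $A=\{z:e_{30}(z)\ge1/2\}$. The function $e_{30}$ is bounded, and $|e_{30}-1_A|\le2|e_{30}(1-e_{30})|$. Thus (6) gives

$$
\|e_{g0}-1_A\|=o(\delta)\quad\text{for all }g.\tag{8}
$$

We claim that, for all $t$ and $z$,

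$$
\sqrt{w_z}\,e_{2t}(z)\ge-\sqrt{w_z}-o(1).\tag{9}
$$

For $t=0$ this follows from $e_{20}\ge-O(\delta)$. For $t\ge1$ and $z\in A$, the first estimate in (7) shows that the left side is $o(1)$. For $t\ge1$ and $z\notin A$, nonnegativity of $b$ gives $e_{2t}(z)\ge-1-|e_{20}(z)|/\delta$, and (8) applies.

By (7), the left sides of (9) sum over $t$ to $\sqrt{w_z}+o(1)$. Each of them therefore has absolute value at most $T\sqrt{w_z}+o(1)$. Column $z$ of $E_2$ has squared length $1+o(1)$, so $1\le T^4w_z+o(1)$.

The norm estimates above now hold pointwise. The set $A$ is nonempty, because $\|e_{20}\|^2\to1/T$. The columns of $E_2$ indexed by $A$ are $o(1)$ outside row 0, so near-orthogonality forces $|A|=1$. Solving (5) for $b_{jl}$ gives the remaining assertions. □

Lemma 2 and (4) yield

$$
v\lesssim\varepsilon^d\,\delta^{(\xi_0-1/2)(T-1)M}\,(\delta/\varepsilon^2)^{3(T-1)^2(1/2-\xi_0)_+}.\tag{10}
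$$

The last factor allows the $3(T-1)^2$ marker entries outside $A$ to vanish.

**The Bayesian volume.** Put $\rho=\tau/\delta$ and $\Delta=b-b^*$. Let $V$ consist of the parameters whose free coordinates of $a$ are within $\tau$ of $a^*$ and which satisfy, for all $j$ and $l<Y_j$,

$$
|\Delta_{jl}(0)|\le\tau,\qquad|\Delta_{jl}(t)|\le\rho\quad(1\le t\le T-2),\qquad\Big|\sum_{t\ge1}\Delta_{jl}(t)\Big|\le\tau .
$$

The true cells $t\ge1$ have equal weights and lie within $O(\delta)$ of each other. Taylor expansion of (1) therefore gives, on $V$,

$$
p_\omega(x)-p^*(x)=O(\tau+\delta\rho+\rho^2)=O(\tau).
$$

Since $p^*\ge c_0$, this implies $\mathrm{KL}(p^*\|p_\omega)\lesssim1/n$. Moreover $\rho=o(\delta)$, so

$$
\varphi(V)\gtrsim\tau^{D+2M}\rho^{(T-2)M}\delta^{(\xi_0-1)(T-1)M}.\tag{11}
$$

Up to powers of $\log n$, the right side of (11) divided by the first two factors of (10) equals

$$
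\big\{(\rho/\tau)^{T-2}\delta^{-(T-1)/2}\big\}^M=\delta^{-(3T-5)M/2}.
$$

To the same accuracy, $\delta=n^{-1/4}$ and $\delta/\varepsilon^2=n^{3/4}$. Subtracting Lemma 1(c) from Lemma 1(b) completes the proof. □

### 6.4 Proof of Theorem 2(ii) and (iii)

We bound $\mathcal N$ with two elementary lemmas. The first is the known existence of a barycentric spanner (Awerbuch and Kleinberg 2008).

**Lemma 3** *Any finite family in $\mathbb R^m$ contains at most $m$ vectors of which every member is a linear combination with coefficients in $[-1,1]$.*

*Proof* Choose from the family a basis of its span with maximal volume, and apply Cramer's rule. □

**Lemma 4** *Consider a set of nonnegative $Y_j\times T$ arrays $y$ with common row and column sums. If each $\sqrt{y_l(z)}$ varies by at most $\rho$, the arrays have at most $C(1+\rho\sqrt n)^{(Y_j-1)(T-1)}$ labels $(\lfloor\sqrt{ny_l(z)}\rfloor)_{l,z}$.*

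*Proof* Regard the entries as edge weights of the complete bipartite graph on rows and columns. Classify the arrays by a maximum-weight spanning tree and by the labels of the $(Y_j-1)(T-1)$ edges outside it.

Take $y,y'$ in one class and a tree edge $e$. The margins fix a signed sum of the entries crossing the cut defined by $e$. Every other edge $f$ of this cut lies outside the tree and is no heavier than $e$, in both arrays. Hence

$$
|y_e-y'_e|\le\sum_f|y_f-y_f'|\le C\tau\big(\sqrt{y_e}+\sqrt{y'_e}\big).
$$

Thus $\sqrt{ny_e}$ is determined up to a constant, and each class has boundedly many labels. □

The same argument applies to a single column with a fixed sum. The labels of its $Y_j-1$ smaller entries determine that of its largest entry, up to boundedly many choices.

**Classes of tables.** Fix the sample. This fixes all row sums $\sum_zy_{jl}(z)$. For an admissible table, apply Lemma 3 to the vectors $b_{jl}\in\mathbb R^T$. Let $J$ be the set of at most $T$ nodes to which the selected vectors belong.

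Classify admissible tables by $J$, by $w$, and by the exact counts at the nodes of $J$. There are at most $Cn^\alpha$ classes, where

$$
\alpha=(T-1)\{1+T(Y-1)\}\le T^2Y .
$$

Take two tables in one class and a node $j\notin J$. For $i\in J$, the quantity $\langle b_{jl}-b'_{jl},b_{il'}\rangle$ is a difference of two pair probabilities, so it is $O(\varepsilon)$. Every vector of either table is a bounded combination of the shared vectors $b_{il'}$. Hence $b_{jl}-b'_{jl}$ has inner product $O(\varepsilon)$ with each $b_{jl'}$ and each $b'_{jl'}$. In particular,

$$
\|b_{jl}-b'_{jl}\|^2\lesssim\varepsilon,\qquad
\sum_zb_{jl'}(z)\{y_{jl}(z)-y'_{jl}(z)\}=O(\varepsilon).\tag{12}
$$

For each entry, the first estimate gives

$$
\big|\sqrt y-\sqrt{y'}\big|\lesssim
\begin{cases}\varepsilon^{1/4}&\text{always},\\ \varepsilon^{1/2}&\text{if }\max(b,b')\text{ is at least a fixed positive constant}.\end{cases}\tag{13}
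$$

**Proof of (iii).** By Lemma 4 and (13), the number of labels of node $j$ within a class is

$$
\preceq n^{3(T-1)(Y_j-1)/8}.\tag{14}
$$

Thus $\mathcal N\preceq n^{\alpha+3(T-1)M/8}$, and Lemma 1(a) applies. □

**Proof of (ii).** An admissible table now gives every $x$ probability at least $c/2$. Put $\eta=c/(2T)$. We claim that some cell $z_1$ has $w_{z_1}\ge\eta$ and satisfies $\min_lb_{jl}(z_1)\ge\eta$ at all but at most $T-1$ nodes.

If this failed, we could choose distinct nodes, one for each cell of weight at least $\eta$, and at each chosen node a state of probability less than $\eta$ in that cell. An observation containing these states would have probability less than $T\eta=c/2$. This proves the claim.

Refine the classes by $z_1$ and its exceptional nodes. Fix a nonexceptional node $j\notin J$, suppress its index, and put $m=Y_j-1$. We show that the number of its labels within a class is

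$$
\preceq n^{(3T-5)m/8}.\tag{15}
$$

Call column $z$ *low* if $\min_lb_l(z)<\eta/2$. Subdivide the class by the set of low columns, the position of the largest entry in each column, and all the integers $\lfloor\log_2(y_l(z)+1/n)\rfloor$. The number of subclasses is at most a power of $\log n$.

In one subclass, fix a reference table $(y,b)$. Let $\sigma(z)$ be the product of $y_l(z)+1/n$ over the $m$ smaller entries of column $z$. For one column we have the following bounds.

1. By (13), it has $\preceq n^{3m/8}$ labels. If it is not low, it has $\preceq n^{m/4}$ labels.
2. By the sizes of its entries, it has $\lesssim n^{m/2}\sqrt{\sigma(z)}$ labels.
3. If its entries are known to within $O(\varepsilon)$, it has $\preceq1/\sqrt{\sigma(z)}$ labels. Indeed, entry $l$ then has $\lesssim\varepsilon\sqrt n/\sqrt{y_l(z)+1/n}$ labels.

A label determines an entry to within $O(\tau)$. The entries of column $z_1$ are at least $\eta^2$. Through the row sums, its label is therefore determined by those of the other columns, up to boundedly many choices.

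Choose two further columns $z_2,z_3$, with as many of them low as possible. Fix the labels of the remaining $T-3$ columns, for which there are $\preceq n^{3(T-3)m/8}$ choices. It remains to show that $z_2,z_3$ have $\preceq n^{m/2}$ joint labels.

A low column satisfies $|b(z)-b(z_1)|\ge\eta/2$ in Euclidean norm. Put

$$
\lambda=\{b(z_2)-b(z_1)\}\pm\{b(z_3)-b(z_1)\},
$$

with the sign chosen so that the two summands have nonnegative inner product. The numbers $g_z=\lambda\cdot\{b(z)-b(z_1)\}$ are bounded, and $|g_z|\ge\eta^2/4$ for each low $z\in\{z_2,z_3\}$. The second estimate of (12) and the fixed row sums give

$$
\sum_{z\ne z_1}g_z\{y'(z)-y(z)\}=O(\varepsilon)
$$

for every table $y'$ in the subclass. Hence $g_{z_2}y'(z_2)+g_{z_3}y'(z_3)$ is known to within $O(\varepsilon)$. There are three cases.

- *Both columns are low.* Order them so that $\sigma(z_2)\le\sigma(z_3)$. The label of $z_2$ determines $y'(z_3)$ to within $O(\varepsilon)$. Bounds 2 and 3 give $\preceq n^{m/2}\sqrt{\sigma(z_2)/\sigma(z_3)}\le n^{m/2}$ joint labels.
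- *Only one, say $z_3$, is low.* Column $z_2$ has $\preceq n^{m/4}$ labels. Given one of them, bounds 2 and 3 both apply to $z_3$, and their geometric mean is $\preceq n^{m/4}$.
- *Neither is low.* Bound 1 suffices.

This proves (15). Using (14) at the exceptional nodes adds at most $(T-1)(Y-1)/4$ to the exponent. Since $\alpha+(T-1)(Y-1)/4\le T^2Y$, Lemma 1(a) completes the proof. □

### 6.5 Proof of Theorem 3

**Proof of (i).** Choose a positive $a^*$ whose $D$ free coordinates are algebraically independent over $\mathbb Q$. Partition the cells into $R=D+1\le T$ blocks: the single cell $(1,\dots,1)$ and the sets

$$
\{z:z_1=\dots=z_{k-1}=1,\ z_k=i\},\qquad1\le k\le K,\ \ 2\le i\le T_k.
$$

Here $z_k$ again denotes the $k$th hidden node. Let $\pi_1,\dots,\pi_R$ be the true weights of the blocks. The coordinates of $a^*$ are rational functions of these weights, so $\mathbb Q(\pi)$ has transcendence degree $D$.

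Choose distinct $\theta_1,\dots,\theta_R\in(0,1)$. In block $q$, set $b^*_{j1}=\theta_q$ and $b^*_{jl}=(1-\theta_q)/(Y_j-1)$ for $l\ge2$.

Suppose that $p_\omega=p^*$, and work in $L^2(w)$, whose dimension is at most $T$. All inner products $\langle b_{i1},b_{j1}\rangle$ with $i\ne j$ are equal. The differences of the vectors $b_{j1}$ over $T+1$ disjoint pairs of nodes are therefore orthogonal, and one of them vanishes.

Let $\beta$ be the common vector of that pair. The differences $b_{j1}-\beta$ are then mutually orthogonal. Thus $b_{j1}=\beta$ for at least $N-T\ge2R$ nodes, and the law of $\beta$ under $w$ has the same first $2R$ moments as the law with masses $\pi_q$ at $\theta_q$. Integrating $\prod_q(t-\theta_q)^2$ shows that it is supported on the $\theta_q$. Polynomial interpolation shows that its masses are the $\pi_q$.

Each $\pi_q$ is consequently a sum of weights $w_z$, so $\mathbb Q(\pi)\subset\mathbb Q(a)$. If any $a_{ki}$ vanished, the latter field would have transcendence degree less than $D$. Hence all $w_z$ are positive.

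For $l\ge2$, the vectors $b_{jl}-(1-b_{j1})/(Y_j-1)$ belonging to different nodes are orthogonal. Indeed, their inner products are determined by $p_\omega$ and vanish at $\omega^*$. These vectors are thus zero at all but $T$ nodes. Altogether, at all but $2T$ nodes every entry of $b$ is at least $\min b^*>0$.

By compactness there is $\kappa>0$ with the following property for large $n$. Whenever $h(p_\omega,p^*)\le2\varepsilon$, all weights exceed $\kappa$, and so do all entries of $b$ outside at most $2T$ nodes. Formula (4) gives

$$
v\preceq n^{-d/2+2T^2Y(1/2-\xi_0)_+}.\tag{16}
$$

To define $V$, let the free coordinates of $a$ be within $\tau$ of $a^*$, and write $\Delta=b-b^*$. For each block, each $j$ and each $l<Y_j$, require $|\Delta_{jl}(z)|\le\sqrt\tau$ in all but one cell of the block, and

$$
\Big|\sum_{z\in\text{block}}w_z^*\Delta_{jl}(z)\Big|\le\tau .
$$

This is the familiar neighborhood of merged components (cf. Rousseau and Mengersen 2011). Taylor expansion gives $p_\omega-p^*=O(\tau)$, and hence $\mathrm{KL}(p^*\|p_\omega)\lesssim1/n$, on $V$. Furthermore,

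$$
\varphi(V)\gtrsim\tau^{D+RM+(T-R)M/2}=n^{-d/2+(T-R)M/4}.
$$

Lemma 1(b), (c) and (16) prove (i). □

**Proof of (ii).** For an admissible table, form the vectors $\tilde b_{jl}=(b_{jl},b^*_{jl})\in\mathbb R^{2T}$ and the linear functional

$$
\ell(f,f^*)=\sum_zw_zf(z)-\sum_zw_z^*f^*(z).
$$

On a coordinatewise product of vectors $\tilde b_{jl}$ from distinct nodes, $\ell$ is a difference of probabilities, and is therefore $O(\varepsilon)$.

Apply Lemma 3 successively $2T$ times, each time removing the nodes of the selected vectors. The set $J'$ of removed nodes has at most $4T^2$ elements. Let $j\notin J'$ and $1\le k\le2T+1$. In the power $\tilde b_{jl}^{\,k}$, keep one factor and expand each of the others in a different selected set. This shows that $\ell(\tilde b_{jl}^{\,k})=O(\varepsilon)$.

The polynomial

$$
f(t)=t\prod_{z:\,b^*_{jl}(z)>0}\big(t-b^*_{jl}(z)\big)^2
$$

has degree at most $2T+1$, is nonnegative on $[0,1]$, and vanishes at every $b^*_{jl}(z)$. Hence $\sum_zw_zf(b_{jl}(z))\lesssim\varepsilon$. Let $\eta$ be half the smallest positive entry of $b^*$. Since $f(t)\ge\eta^{2T}t$ on $[0,\eta]$, every entry at a node outside $J'$ satisfies

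$$
b_{jl}(z)\ge\eta\quad\text{or}\quad y_{jl}(z)\lesssim\varepsilon .\tag{17}
$$

Refine the classes of Sect. 6.4, defined by $J$, $w$ and the counts in $J$, according to $J'$. For two tables in one class and $j\notin J\cup J'$, (13) and (17) give $|\sqrt y-\sqrt{y'}|\lesssim\sqrt\varepsilon$ in every entry. By Lemma 4, such a node has $\preceq n^{(T-1)(Y_j-1)/4}$ labels.

Using (14) on $J'$ adds at most $T^3Y/2$ to the exponent. Since $\alpha+T^3Y/2\le T^3Y$, Lemma 1(a) proves (ii). □

### 6.6 Proofs of the corollaries

Under the conditions of Corollary 1, we have $T\to\infty$, $D/T\le K2^{1-K}\to0$ and $T^3Y/d\le T^2Y/N\to0$. The terms involving $\xi_0$ are at most $T^2Y$ for all $\xi_0>0$. Dividing the coefficients in Theorems 2 and 3 by $d$ gives both limits.

Corollary 2 follows from Lemma 1(b), (c) by putting $\xi_0=1/2$ in (10) and (11). □

## 7 Discussion

### 7.1 Comparison to the earlier upper bound

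When the true network uses all hidden states, the bound of Watanabe et al. (2009) has coefficient $\nu=d/2$. For the example of Theorem 3(i) with $\xi_0\ge1/2$, Lemma 1(b) and (16) show that this coefficient cannot be lowered.

At $\phi_0=\xi_0=1$, the Bayesian upper bound for this example also has coefficient $\mu=d/2$. Nevertheless, the coefficients of the two free energies differ by at least $(T-1-D)M/4$, which is positive whenever $K\ge2$. Here the variational upper bound is sharp and the Bayesian one is not. The equality $\nu=\mu$ therefore does not by itself imply an accurate approximation.

### 7.2 Effect of hyperparameters

A small $\phi_0$ can reduce the variational free energy by emptying redundant states. Our examples prevent this in two different ways.

In Theorem 3, independence of the hidden nodes forces all $T$ cells to stay occupied, although there are only $D+1$ distinct components. In Theorem 2, weak signals make every cell detectable, and nonnegativity of the conditional probabilities keeps the weights away from zero. In both examples, the possible benefit of a small $\xi_0$ is confined to a number of nodes that does not grow with $N$.

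### 7.3 Limitations and future work

Pointwise and uniform asymptotics are known to differ for parameter estimation in mixtures (Chen 1995; Heinrich and Kahn 2018). For the variational error, the difference found here comes from components that approach each other and the boundary at the same rate.

Our remainder terms depend on the size of the network, so the results do not cover networks that grow with $n$. For a fixed $T$, we have also not decided whether the additional $M/4$ in Theorem 2(iii) is needed.

Without (A1), Theorem 1 and Lemma 4 with $\rho=1$, applied for each possible $w$, give

$$
G(X^n)\le\Big\{\frac{T-1}{2}M+T-1\Big\}\log n+C
$$

for every sample. Whether arbitrary samples can attain the constant $1/2$ per parameter when $N$ is much larger than $T$ remains open.

## 8 Conclusion

We bounded the variational approximation error of discrete bipartite Bayesian networks from above and below, for true distributions contained in the model. With many hidden nodes, bounded alphabets and sufficiently many observation nodes, the worst coefficient of $\log n$ per parameter tends to $1/4$ for a fixed true distribution and to $3/8$ uniformly. Neither limit depends on the Dirichlet hyperparameters.

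## References

Anandkumar, A., Hsu, D., & Kakade, S. M. (2012). A method of moments for mixture models and hidden Markov models. In *Proceedings of the conference on learning theory*.

Attias, H. (1999). Inferring parameters and structure of latent variable models by variational Bayes. In *Proceedings of uncertainty in artificial intelligence* (pp. 21–30).

Awerbuch, B., & Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, *74*, 97–114.

Beal, M. J. (2003). *Variational algorithms for approximate Bayesian inference*. Ph.D. thesis, University College London.

Beal, M. J., & Ghahramani, Z. (2006). Variational Bayesian learning of directed graphical models with hidden variables. *Bayesian Analysis*, *1*, 793–831.

Chatterjee, S., & Dembo, A. (2016). Nonlinear large deviations. *Advances in Mathematics*, *299*, 396–450.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics*, *23*, 221–233.

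Cover, T. M., & Thomas, J. A. (2006). *Elements of information theory* (2nd ed.). Wiley.

Han, W., & Yang, Y. (2019). Statistical inference in mean-field variational Bayes. arXiv:1911.01525.

Heinrich, P., & Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, *46*, 2844–2870.

Pham, T. M., Le, D., & Ho, N. (2026). Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309.

Rousseau, J., & Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B*, *73*, 689–710.

Rusakov, D., & Geiger, D. (2005). Asymptotic model selection for naive Bayesian networks. *Journal of Machine Learning Research*, *6*, 1–35.

Wang, C., & Yang, Y. (2024). Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746.

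Watanabe, K. (2012). An alternative view of variational Bayes and asymptotic approximations of free energy. *Machine Learning*, *86*, 273–293.

Watanabe, K., Shiga, M., & Watanabe, S. (2009). Upper bound for variational free energy of Bayesian networks. *Machine Learning*, *75*, 199–215.

Watanabe, K., & Watanabe, S. (2006). Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *Journal of Machine Learning Research*, *7*, 625–644.

Watanabe, S. (2001). Algebraic analysis for non-identifiable learning machines. *Neural Computation*, *13*, 899–933.

Yamazaki, K., & Watanabe, S. (2003). Stochastic complexity of Bayesian networks. In *Proceedings of uncertainty in artificial intelligence* (pp. 592–599).

Zhang, Y., & Yang, Y. (2024). Bayesian model selection via mean-field variational approximation. *Journal of the Royal Statistical Society B*, *86*, 742–770.

Zhong, C., Mukherjee, S., & Sen, B. (2025). Variational inference for latent variable models in high dimensions. arXiv:2506.01893.
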